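# MARKOV PRIORS ARE OPTIMAL FOR ALMOST ALL REGULAR DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Regular Decision Process (RDP) can be written as a cascade of a known *prior* and a *remainder* automaton that has to be learned. We ask which prior of a given size leaves the smallest remainder, and we answer the question for almost every RDP. Take a uniformly random transition function on $n$ states and $m$ action-observation pairs, with $U$ reachable states. For every $K=m^k<U$, storing the last $k$ inputs is asymptotically optimal among all $K$-state priors, including those designed with full knowledge of the RDP. For large $K<U$, the best remainder has $(2+o(1))\,n/\log_m K$ states. Thus a prior with $U$ states can leave one state, while the best prior with $U-1$ states leaves $(2+o(1))\,n/\log_m n$. We also prove a gap theorem for all priors of polynomial size, and a strong converse for approximate cascades.

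## 1 INTRODUCTION

In Reinforcement Learning (RL) without the Markov property, an agent needs a summary of its history. In a Regular Decision Process (Brafman and De Giacomo, 2019), the state of a hidden finite automaton provides one, and offline RL algorithms start by learning this automaton (Cipollone et al., 2023; Deb et al., 2025). The automaton may be large. The paper *Learning Compact Regular Decision Processes using Priors and Cascades* (Anonymous, n.d.) proposes to supply part of it in advance as a *prior*, and gives an algorithm, ADACT–L, that learns only the *remainder*. It defines Markov, timestep and spatial priors. All of its experiments use the Markov prior, which stores the last observation.

The Markov prior contains no information about the domain, so one would expect a tailored prior of the same size to do better. Counting leaves plenty of room: for an RDP with $U$ states and a prior with $K$ states, it only says that the remainder has at least $U/K$ states. *How much can a designer who knows the RDP gain over one who just stores the recent past?*

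In this paper, we show that for almost all RDPs the gain is asymptotically zero. Our first contribution is the sharp trade-off between prior and remainder. For an explicit function $\varphi(K)\sim 2/\log_m K$, every prior with $K<U$ states leaves at least $(1-o(1))\varphi(K)n$ states. The Markov prior and its higher-order versions attain this value. For large $K$, halving the remainder therefore requires squaring the prior, until the prior is large enough to hold the whole RDP.

Our second contribution is to show that the bound is robust. It survives adding the timestep prior for free. For priors of any polynomial size, the remainder either is bounded by a constant or obeys the same bound. Finally, if the prior is smaller than the RDP by a constant factor, a cascade whose remainder is below the bound makes an error on almost every long history.

### 1.1 RELATED WORK

**Automata decomposition** Describing a cascade by a system of overlapping sets of states is classical (Yoeli, 1963; Hartmanis and Stearns, 1966). Observation 1 below is an instance, and it also underlies ADACT–L. Gaži and Rovan (2007) exhibit languages with various degrees of decomposability into two machines. Shen and Xu (2026) minimise the second factor of a direct product when the first is prescribed, and use the lower bound in Observation 1. Ronca et al. (2023) bound the sample complexity of cascades in terms of their components. For a random automaton and an arbitrary first component, we know of no earlier lower bound beyond $U/K$.

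**Random automata** The number of reachable states and the diameter are known (Grusho, 1973; Cai and Devroye, 2017; Addario-Berry et al., 2020). Flajolet and Odlyzko (1990) computed the image size of an iterated random map, and Chapuy and Perarnau (2026, Corollary 2) that of any fixed word in a random automaton. Our upper bound adapts that calculation. The new part is the lower bound, which must hold for all priors at once, although there are more of them than there are $n$-state automata. We count coincidences along paths in the manner of Broder and Shamir (1987). Lemma 6 was suggested by the link between survival probability and capacity on trees (Lyons, 1992).

**Short memory** Sharan et al. (2018) show that short windows predict hidden Markov models well on average. We instead compare a window with every other memory of the same size. Proposition 4 can also be read as a disperser property for sources of the small-space type studied by Kamp et al. (2006), where the disperser is itself a random automaton.

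## 2 PRELIMINARIES

**Notation** Let $\Sigma=\mathcal{AO}$ be the alphabet of action-observation pairs. Its size $m=AO$ is fixed, with $A,O\ge2$. We write $u\cdot w$ for the state reached from $u$ on the word $w$, and extend this to sets of states and words. The prefix of $w$ of length $i$ is $w_{1:i}$. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. Constants may depend on $m$ and on parameters declared fixed, and $\widetilde O$ suppresses powers of $\log n$.

### 2.1 RDPS, PRIORS AND CASCADES

An RDP is given by a set of states $Q$, an initial state $u_0$, a transition function $\tau:Q\times\Sigma\to Q$ and an output function $\theta$. The output $\theta(u)$ specifies the distributions of the next observation and reward under each action. Histories are the words of length at most $H$, where $H=\infty$ is allowed. We do not use a dummy first action.

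A *prior* $\mathbf A_{\mathsf p}$ is a finite semiautomaton over $\Sigma$ with initial state $p_0$. In a *cascade* $\mathbf A_{\mathsf p}\ltimes\mathbf A_{\mathsf r}$, the remainder $\mathbf A_{\mathsf r}$ reads the current prior state together with the input letter, and the output is a function of the two states. The cascade is *correct* on a history $w$ if it outputs $\theta(u_0\cdot w)$. It *represents* the RDP if it is correct on all histories.

We assume that $\theta$ is injective, as it is for generic output probabilities. The *fibre* of a prior state $p$ is $\{u_0\cdot w: |w|\le H,\ p_0\cdot w=p\}$. Let $\rho_H(\mathbf A_{\mathsf p})$ be the largest size of a fibre.

*Observation* 1. The smallest remainder with which $\mathbf A_{\mathsf p}$ represents the RDP has $\rho_H(\mathbf A_{\mathsf p})$ states. Indeed, the states in one fibre have different outputs, so they need different remainder states. Conversely, number the states in each fibre and let the remainder store the number of the current state. This number, the prior state and the next letter determine the next number.

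### 2.2 RANDOM RDPS

Let $Q=\{1,\dots,n\}$ and $u_0=1$, and let the values $\tau(u,\sigma)$ be independent and uniform in $Q$. Let $U$ be the number of states reachable from $u_0$. Put
$$f(x)=1-e^{-x},$$
and let $\nu\in(0,1)$ be the positive solution of $\nu=f(m\nu)$. We use two known facts.

* **(F1)** $U/n\to\nu$ in probability (Grusho, 1973; see Cai and Devroye, 2017).
* **(F2)** Whp every reachable state is reached by a word of length $O(\log n)$ (Addario-Berry et al., 2020, Theorem 1.1).

## 3 NOVEL TECHNIQUES AND CONCEPTS

### 3.1 WIDTH AND WINDOW PRIORS

**Definition 1.** The *width* of a prior is $\max_t|p_0\cdot\Sigma^t|$, the largest number of states it can occupy at one timestep.

The width is at most the number of states. The timestep prior has width 1, and composing a prior with it does not change the width. If the width is at most $K$, then $|p\cdot\Sigma^j|\le K$ for every reachable $p$ and every $j$.

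**Definition 2.** Let $K=dm^k$, where $d<m$ divides $m$. Split $\Sigma$ into $d$ blocks of equal size. The *window prior* $\mathbf W_K$ stores the last $k$ letters and the block of the letter before them. Short histories are padded on the left with a fixed letter.

The prior $\mathbf W_K$ has $K$ states. For $k=0$ and one block per observation, it is the Markov prior without its start symbol.

### 3.2 THE REMAINDER PROFILE

**Definition 3.** The *remainder profile* is the function
$$\varphi(K)=\nu/K\quad(0<K\le1),\qquad \varphi(K)=f\big(\varphi(K/m)\big)\quad(K\ge1).$$

Thus $\varphi(m^k)=f^k(\nu)$, where $f^k$ is the $k$-th iterate, and $\varphi(K)\sim2/\log_mK$ (Lemma 5).

To see where $\varphi$ comes from, note that a prior of width $K$ sorts the words of a given length into at most $K$ classes. Some class $W$ contains a fraction $1/K$ of them. A state can be reached by a word of $W$ when its tree of preimages survives along $W$, and this tree resembles a branching process. Among sets of words of a given density, survival is least likely for those defined by a suffix (Lemma 6). These are the classes of a window prior. Most of the proof goes into making this comparison valid for priors that depend on $\tau$.

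## 4 MAIN RESULTS AND ANALYSIS

In every statement, the prior may be chosen after $\tau$ has been drawn.

**Theorem 1.** *There is a constant $C$ such that, for every fixed $\delta\in(0,1)$, whp the following hold for all $H\ge C\log n$ and all integers $1\le K<U$.*

1. *Every prior with at most $K$ states has $\rho_H(\mathbf A_{\mathsf p})\ge(1-\delta)\varphi(K)\,n$.*
2. *If $K=dm^k$ as in Definition 2, then $\rho_H(\mathbf W_K)\le(1+\delta)\varphi(K)\,n$.*

For any $K\to\infty$ with $K<U$, the optimal remainder therefore has $(2+o(1))\,n/\log_mK$ states, and storing the last $\lfloor\log_mK\rfloor$ letters attains this. At $K=U$ the optimum drops to 1, because the RDP can serve as its own prior.

Priors larger than the RDP can leave small remainders, but they cannot leave intermediate ones.

**Theorem 2.** *Fix $c\ge1$ and $\delta\in(0,1)$. There is $\ell=O(\log n)$ such that whp, for all $H$, all integers $K\le n^c$ and all priors of width at most $K$,*
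$$\rho_H(\mathbf A_{\mathsf p})\ge2\lfloor c\rfloor\quad\Longrightarrow\quad\rho_{H+\ell}(\mathbf A_{\mathsf p})\ge(1-\delta)\varphi(K)\,n.$$

For $H=\infty$ and $c<2$, a prior with at most $n^c$ states either determines the RDP state or leaves $\Omega(n/\log n)$ states. The exponent 2 is best possible (Appendix D).

The size of a fibre could be driven by rare histories, which an approximate learner would discard. The next result rules this out. It applies to uniformly random histories, as generated by a uniform behaviour policy with uniform observations.

**Theorem 3.** *Fix $\delta\in(0,1)$. There are constants $C,\eta>0$ such that whp the following holds for all finite $H$ and all integers $K\le(1-\delta)U$. Suppose a cascade has a prior of width at most $K$ and a remainder with at most $(1-\delta)\varphi(K)n$ states. Then it is correct on all prefixes of a uniform word in $\Sigma^H$ with probability at most*
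$$(1-\eta)^{\lfloor H/(C\log n)\rfloor}.$$

All three lower bounds follow from one proposition. Attach a *list* $S_q\subseteq Q$ to every prior state $q$. For a prior state $p$ and a non-empty $F\subseteq Q$, define the *escape probability*
$$e_j(p,F)=\Pr_{u\in F,\;w\in\Sigma^j}\big[u\cdot w\notin S_{p\cdot w}\big],$$
where $u$ and $w$ are independent and uniform.

**Proposition 4.** *Fix $c>0$ and $\delta\in(0,1)$. There are a constant $\eta>0$ and a length $\ell=O(\log n)$, with $\ell$ independent of $\delta$, such that whp the following holds. Take any integer $K\le n^c$, any prior of width at most $K$ and any lists of size at most $(1-\delta)\varphi(K)n$. Then $e_\ell(p,F)\ge\eta$ for every reachable $p$ and every $F$ of size $\max(1,2\lfloor c\rfloor)$.*

The proof takes no union bound over priors. It grows $F$, under a common prior state, first to a set whose size is a small power of $n$ and then to a set of nearly linear size. The last set has a description much shorter than its size. This permits a union bound over descriptions, after which the branching process gives the sharp constant. Appendices A–C contain the proofs.

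## 5 NUMERICAL EVALUATION

Table 1 evaluates Definition 3 for two actions and two observations. The entries are limits given by the theorems, and involve no simulation. The first two columns correspond to the timestep prior and the Markov prior. For general $A$ and $O$, the Markov prior leaves $(1-e^{-A\nu}+o(1))\,n$ states, and by Theorem 3 no prior of width $O$ does asymptotically better.

| Width $K$ | 1 | 2 | 4 | 16 | 64 | 256 | 1024 |
|---|---|---|---|---|---|---|---|
| Counting bound $\nu/K$ | 0.980 | 0.490 | 0.245 | 0.061 | 0.015 | 0.004 | 0.001 |
| Optimum $\varphi(K)$ | 0.980 | 0.859 | 0.625 | 0.465 | 0.372 | 0.310 | 0.267 |

Table 1: Size of the remainder divided by $n$, for $m=4$ and $n\to\infty$. The counting bound refers to priors with $K$ states.

## 6 CONCLUSIONS

For almost every RDP, a window of recent inputs is asymptotically the best prior of its size, as long as that size is below the size of the RDP. Large savings, such as those from a spatial prior in a maze, therefore reflect structure that a typical automaton lacks. Our results concern the size of the representation, for uniform transition functions over a fixed alphabet. We leave open the exact constant for bounded $K$ not covered by Definition 2, and the approximate trade-off under non-uniform histories.

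## REFERENCES

L. Addario-Berry, B. Balle and G. Perarnau. Diameter and stationary distribution of random $r$-out digraphs. *Electronic Journal of Combinatorics*, 2020. arXiv:1504.06840.

Anonymous. Learning compact regular decision processes using priors and cascades. Manuscript, n.d.

R. Brafman and G. De Giacomo. Regular decision processes: a model for non-Markovian domains. *IJCAI*, 2019.

A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. *FOCS*, 1987.

X. S. Cai and L. Devroye. The graph structure of a deterministic automaton chosen at random. *Random Structures & Algorithms*, 2017. arXiv:1504.06238.

G. Chapuy and G. Perarnau. Composition of random functions and word reconstruction. arXiv:2603.28936, 2026.

R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. *NeurIPS*, 2023.

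A. Deb, R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Offline RL in regular decision processes: sample efficiency via language metrics. *ICLR*, 2025.

P. Flajolet and A. Odlyzko. Random mapping statistics. *EUROCRYPT '89*, 1990.

P. Gaži and B. Rovan. Assisted problem solving and decompositions of finite automata. arXiv:0707.0430, 2007.

A. A. Grusho. Limit distributions of certain characteristics of random automaton graphs. *Mathematical Notes*, 1973.

J. Hartmanis and R. E. Stearns. *Algebraic Structure Theory of Sequential Machines*. Prentice-Hall, 1966.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

J. Kamp, A. Rao, S. Vadhan and D. Zuckerman. Deterministic extractors for small-space sources. *STOC*, 2006.

R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 1992.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

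A. Ronca, N. A. Knorozova and G. De Giacomo. Automata cascades: expressivity and sample complexity. *AAAI*, 2023.

V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

Z. Shen and C. Xu. On filler automata. arXiv:2612.04154, 2026.

M. Yoeli. Decompositions of finite automata. Technical Report No. 10, Technion, 1963.

## A TECHNICAL LEMMAS

Throughout the appendices, $n$ is sufficiently large. We use two standard inequalities.

* If a function of $N$ independent variables changes by at most $\Delta$ when one variable changes, then each of its tails at distance $x$ from the mean has probability at most $\exp(-2x^2/(N\Delta^2))$ (McDiarmid, 1989).
* A continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4).

### A.1 THE BRANCHING PROCESS OF PREIMAGES

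For $x,y>0$, write $x\parallel y=(1/x+1/y)^{-1}$. This operation is increasing in both arguments and homogeneous of degree one.

**Lemma 5.** *(a) $\varphi(K)$ is non-increasing and $K\varphi(K)$ is non-decreasing. (b) $\varphi(K)\sim2/\log_mK$ as $K\to\infty$. (c) $f(x\parallel y)\ge f(x)\parallel y$.*

*Proof.* On $[m^k,m^{k+1}]$ we have $\varphi(K)=f^{k+1}(\nu m^{k+1}/K)$. The pieces, including the one on $(0,1]$, agree at their endpoints because $f(m\nu)=\nu$. Each iterate of $f$ is increasing and concave, and vanishes at 0. This gives (a).

The function $g(y)=1/f(y)-1/y$ tends to $1/2$ as $y\to0$, and $g'(y)=y^{-2}-(2\sinh(y/2))^{-2}>0$. Since $f^k(\nu)\to0$, the increments of $1/f^k(\nu)$ tend to $1/2$. With (a), this gives (b). Finally, (c) is the inequality $g(x\parallel y)\le g(x)$. $\square$

Consider a branching process whose types are words. The root has the empty word as its type. An individual of type $w$ has a Poisson(1) number of children of type $\sigma w$, independently for each $\sigma\in\Sigma$. Let $Z_w$ count the individuals of type $w$. This is generation $|w|$ of a critical Poisson process, so $\mathbb EZ_w=1$ and $\mathbb EZ_w^2=|w|+1$.

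For $W\subseteq\Sigma^L$ and $\alpha>0$, let
$$Z_W=\sum_{w\in W}Z_w,\qquad G_\alpha(W)=1-\mathbb E\,e^{-\alpha Z_W},\qquad G_\infty(W)=\Pr[Z_W>0].$$
For $L\ge1$, conditioning on the children of the root gives
$$G_\alpha(W)=f\Big(\sum_{\sigma\in\Sigma}G_\alpha(W_\sigma)\Big),\qquad W_\sigma=\{w:w\sigma\in W\}.\tag{1}$$
This also holds for $\alpha=\infty$.

**Lemma 6.** *If $W\subseteq\Sigma^L$ is non-empty and $K=m^L/|W|$, then $G_\alpha(W)\ge\varphi(K)\parallel\alpha|W|$.*

*Proof.* We use induction on $L$. For $L=0$ we have $G_\alpha(W)=f(\alpha)\ge1\parallel\alpha\ge\nu\parallel\alpha$.

Let $L\ge1$. For non-empty $W_\sigma$, put $a_\sigma=|W_\sigma|/|W|$. Then $m^{L-1}/|W_\sigma|=K/(ma_\sigma)$, and Lemma 5(a) gives $\varphi(K/(ma_\sigma))\ge a_\sigma\varphi(K/m)$. By induction and homogeneity,
$$G_\alpha(W_\sigma)\ge a_\sigma\big(\varphi(K/m)\parallel\alpha|W|\big).$$
The $a_\sigma$ sum to 1. Hence (1) and Lemma 5(c) give
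$$G_\alpha(W)\ge f\big(\varphi(K/m)\parallel\alpha|W|\big)\ge\varphi(K)\parallel\alpha|W|.\qquad\square$$

We now relate the process to the automaton. For $Y\subseteq Q$, $V\subseteq\Sigma^L$ and $\kappa\in(0,1]$, define
$$\Phi_\kappa(Y,V)=\sum_{z\in Q}\big(1-(1-\kappa)^{N_z}\big),\qquad N_z=|\{(u,v)\in Y\times V:u\cdot v=z\}|.$$
In particular, $\Phi_1(Y,V)=|Y\cdot V|$.

**Lemma 7.** *Let $Y,V,\kappa$ be deterministic, with $L=O(\log n)$ and $|V|\le n^{1/10}$.*

*(a) Changing one transition changes $\Phi_\kappa(Y,V)$ by at most $|V|L$.*

*(b) $\mathbb E\,\Phi_\kappa(Y,V)\ge n\,G_{\kappa|Y|/n}(V)-O(n^{4/5})$, and $\mathbb E|Q\cdot V|=n\,G_\infty(V)+O(n^{4/5})$.*

*Proof.* (a) Only paths that use the changed transition are affected. For given $v$ and $j$, all paths labelled $v$ that first use it at step $j$ have the same endpoint. So $N_z$ decreases for at most $|V|L$ states $z$, and $\Phi_\kappa$ drops by at most $|V|L$. The same applies to the reverse change.

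(b) Fix $z$, give it the empty type, and explore backwards. For each found state $y$ of type $w$, and each $\sigma$ such that $\sigma w$ is a suffix of a word in $V$, query the set $\{u:u\cdot\sigma=y\}$ and give its members type $\sigma w$.

Suppose that at most $n^{1/3}$ states have been found, all distinct. Then the next query is new. All but at most $n^{1/3}$ states have an undetermined $\sigma$-transition. Each of them belongs to the answer independently with probability $1/(n-j)$, where $j\le n^{1/3}$ counts the earlier queries with letter $\sigma$. Thus, except with probability $O(n^{-2/3})$, the answer avoids the found states and its size equals a coupled Poisson(1) variable.

At most $mn^{1/3}$ such queries are made. The branching process restricted to these types has expected population at most $|V|L+1$, so it exceeds $n^{1/3}$ with probability $O(n^{-1/5})$. Consequently, with probability $1-O(n^{-1/5})$, the sets $\{u:u\cdot v=z\}$ for $v\in V$ are disjoint and have total size $Z_V$. This gives the second claim.

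For the first claim, relabelling the states shows that the expectation depends on $Y$ only through $|Y|$. We may therefore take $Y$ uniform of that size and independent of everything else. On the coupling event, $N_z$ is hypergeometric with $Z_V$ draws and success fraction $|Y|/n$. By Hoeffding's comparison, the conditional expectation of $(1-\kappa)^{N_z}$ is at most $(1-\kappa|Y|/n)^{Z_V}\le e^{-\kappa|Y|Z_V/n}$. Sum over $z$. $\square$

### A.2 COINCIDENCES BETWEEN PATHS

The *trace* of $F\times W$ is the union of the paths that start in $F$ and are labelled by words of $W$. Its edges are transitions. Its *excess* is the number of edges, minus the number of vertices, plus $|F|$.

Reveal the paths one edge at a time. The excess counts the new edges whose head lies in $F$ or has been seen before. Hence, for deterministic $F$ and $W$ whose trace always has at most $N\le\sqrt n$ vertices and at most $N$ edges,
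$$\Pr[\text{excess}\ge j]\le(N^2/n)^j.\tag{2}$$

Call an edge of a trace *special* if its head lies in $F$ or has in-degree at least 2 in the trace. The excess equals $\sum_{y\in F}\deg^-(y)+\sum_{y\notin F}(\deg^-(y)-1)$. Also, a simple path can be reconstructed backwards from its endpoints and its set of special edges. We obtain:

> (∗) A trace of excess $x$ has at most $2x$ special edges, and at most $4^x$ simple paths with given endpoints.

Let $h=\lfloor\frac1{20}\log_mn\rfloor$. A set $F$ is *fresh* if the states $u\cdot w$, for $u\in F$ and $|w|\le h$, are all distinct. A word $w$ is *clean* for $F$ if the states $u\cdot w_{1:i}$, for $u\in F$ and $0\le i\le|w|$, are all distinct. Both properties pass to subsets of $F$.

**Lemma 8.** *Whp, for every $F$ with $1\le|F|\le n^{1/20}$, some letter maps more than $|F|/2$ states of $F$ injectively onto a fresh set.*

*Proof.* Let $T=|F|$. Apply (2) to $F\times\Sigma^{h+1}$ with $N=2mn^{1/10}$. The probability that some $F$ of size $T$ has excess at least $3T/2$ is at most $(8m^3n^{-1/5})^T$. The sum over $T\ge1$ tends to 0.

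Otherwise, breadth-first search writes the trace as a forest rooted at $F$ plus fewer than $3T/2$ extra edges. Charge an extra edge to $(u,\sigma)\in F\times\Sigma$ if it is that transition, or if its tail lies in the subtree below that transition. Since $m\ge3$, some letter $\sigma$ receives fewer than $T/2$ charges. For each uncharged $(u,\sigma)$, the state $u\cdot\sigma$ is the root of a complete $m$-ary tree of depth $h$. These trees are disjoint. $\square$

**Lemma 9.** *Fix $C_0$. Whp, for every fresh $F$ with $|F|\le n^{1/50}$ and every $L\le C_0\log n$, at least half of the words in $\Sigma^L$ are clean for $F$.*

*Proof.* There are $n^{O(1)}$ pairs $(F',v)$ with $|F'|\le2$ and $|v|\le C_0\log n$. The trace of $F'\times v\Sigma^h$ has size $O(n^{1/20})$. By (2), there is a constant $x$ such that whp all these traces have excess at most $x$.

Let $F'$ be fresh with $|F'|\le2$, and let $w$ be uniform in $\Sigma^L$. Suppose that $w_{1:i}$ is the shortest prefix that is not clean for $F'$. Freshness gives $i>h$. Put $v=w_{1:i-h}$, and consider the trace of $F'\times v\Sigma^h$.

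At step $i$, one of the paths enters a state of $F'$, or a state that is also entered from a different tail. So this step uses a special edge. The preceding $h-1$ steps form a simple path from $F'\cdot v$. By (∗), for given $i$ and $v$, at most $4x\cdot4^x$ of the $m^h$ continuations have this property. Summing over $i$, the word $w$ fails to be clean for $F'$ with probability $O(n^{-1/20}\log n)$.

A word is clean for $F$ if it is clean for all subsets of size 1 or 2. There are at most $n^{1/25}$ of these, so a union bound finishes the proof. $\square$

**Lemma 10.** *Fix an integer $t\ge1$ and a real $b\in(0,t)$, and let $L=\lfloor b\log_mn\rfloor$. There is a constant $B$ such that whp the following holds for all distinct states $u_1,\dots,u_t$ and all states $y_1,\dots,y_t$. At most $B$ words $w\in\Sigma^L$ are clean for $F=\{u_1,\dots,u_t\}$ and satisfy $u_i\cdot w=y_i$ for all $i$.*

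*Proof.* Let $J=\lceil(2t+1)/(t-b)\rceil$ and $x=t+bJ+1$. There are $O(n^{t+bJ})$ choices of $F$ and of at most $J$ words. Their traces have size $O(\log n)$. By (2), whp all of them have excess below $x$.

Suppose that more than $B=t\,4^x$ words are as in the statement. Choose $w_1,\dots,w_J$ among them in turn, and let $\Gamma_j$ be the trace of $F\times\{w_1,\dots,w_j\}$. By (∗), at most $t\,4^x$ of the words have one of their $t$ paths inside $\Gamma_{j-1}$. So for $j\ge2$ we can choose $w_j$ such that each of its paths uses an edge outside $\Gamma_{j-1}$.

Each path ends in $\Gamma_{j-1}$, so the last such edge on it has its head in $\Gamma_{j-1}$. These $t$ edges are distinct because $w_j$ is clean. Hence each step raises the excess by at least $t$. The excess of $\Gamma_J$ is then at least $t(J-1)\ge x$, a contradiction. $\square$

## B PROOF OF PROPOSITION 4

Let $t=\lfloor c\rfloor+1$ and $b=(c+t)/2$. Fix $\zeta\in(0,10^{-3}]$ with $c+10\zeta t<b$, and an integer $t'\ge(c+2)/\zeta$. Put
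$$s=\lceil n^{10\zeta}\rceil,\qquad M=\lfloor n^{1-\zeta}/s\rfloor,\qquad D=\lceil n^{2\zeta}\rceil,$$
$$L_0=\lfloor b\log_mn\rfloor,\qquad L=\lfloor(t'-1)\log_mn\rfloor.$$
We will use Lemma 8, Lemma 9 for both lengths, and Lemma 10 with parameters $(t,b)$ and $(t',t'-1)$. Let $B$ be the larger of the two constants from Lemma 10.

Take a set $F$ of $s$ states and words $w_1,\dots,w_M\in\Sigma^L$. Let $Y(F,w_1,\dots,w_M)$ be the set of states that equal $u\cdot w_i$ for exactly one pair $(u,i)$ with $u\in F$, and have no outgoing edge in the trace of $F\times\{w_1,\dots,w_M\}$. A set of this form is a *seed* if it has at least $sM/4$ elements.

We first show that seeds are easy to produce.

**Lemma 11.** *Whp the following holds. Let $|F|=s$, and let $W\subseteq\Sigma^L$ consist of at least $m^L/(4n^c)$ words that are clean for $F$. If $w_1,\dots,w_M$ are independent and uniform in $W$, then $Y(F,w_1,\dots,w_M)$ is a seed with probability at least $1/2$.*

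*Proof.* Fix $i$, and condition on the words other than $w_i$. Let $S$ be the vertex set of their trace, so $|S|\le(L+1)n^{1-\zeta}$.

Count the pairs consisting of a word of $W$ and an ordered $t'$-tuple of distinct states of $F$ that this word sends into $S$. By Lemma 10 there are at most $Bs^{t'}|S|^{t'}$ such pairs. A word that sends at least $s/2$ states of $F$ into $S$ accounts for at least $(s/4)^{t'}$ of them. So $w_i$ is such a word with probability at most
$$B(4|S|)^{t'}/|W|=\widetilde O(n^{1+c-\zeta t'})=o(1).$$

If $u\cdot w_i\notin S$, then $u\cdot w_i\in Y(F,w_1,\dots,w_M)$, because $w_i$ is clean. By Markov's inequality, with probability $1-o(1)$ at least half of the indices contribute at least $s/2$ states each. $\square$

Next we show that every seed spreads as well as a set chosen independently of $\tau$.

**Lemma 12.** *Whp, for every seed $Y$, every integer $K\le n^c$, every $W\subseteq\Sigma^L$ with $|W|\ge(1-\delta/4)m^L/K$ and every $S\subseteq Q$ with $|S|\le(1-\delta)\varphi(K)n$,*
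$$\Pr_{u\in Y,\;v\in W}[u\cdot v\notin S]\ge\delta^2/16.$$

*Proof.* Fix $F$, $w_1,\dots,w_M$, $K$, and a set $V\subseteq\Sigma^L$ of size $D$. Condition on the trace $\Gamma$ of $F\times\{w_1,\dots,w_M\}$. This determines $Y$, and the transitions outside $\Gamma$ remain independent and uniform. Suppose that $Y$ is a seed, and put
$$\lambda=\frac{4\varphi(K)}{\delta},\qquad\kappa=\frac{\lambda n}{|Y|D}=O(n^{-\zeta}),\qquad\Phi=\Phi_\kappa(Y,V).$$

*Expectation.* Obtain $\tau'$ from $\tau$ by redrawing the transitions in $\Gamma$ independently. Given $\Gamma$, the function $\tau'$ is uniform. A path from $Y$ is the same under $\tau$ and $\tau'$ unless it visits the tail of an edge of $\Gamma$. There are at most $Ln^{1-\zeta}$ tails, and none lies in $Y$. Revealing the path step by step shows that it visits one with probability at most $L^2n^{-\zeta}$.

Rerouting one path changes $\Phi$ by at most $\kappa$. So the expectations of $\Phi$ under $\tau$ and $\tau'$ differ by at most $\kappa|Y|DL^2n^{-\zeta}=\lambda L^2n^{1-\zeta}$. Applying Lemma 7(b) to $\tau'$ gives
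$$\mathbb E[\Phi\mid\Gamma]\ge n\,G_{\lambda/D}(V)-\widetilde O(n^{1-\zeta}).$$

*Union bound.* By Lemma 7(a) and McDiarmid's inequality, $\Phi$ falls more than $n^{1-\zeta}$ below its conditional mean with probability at most $\exp(-\Omega(n^{1-6\zeta}/\log^2n))$. The number of choices of $F,w_1,\dots,w_M,K,V$ is at most
$$n^{s+c}\,m^{L(M+D)}=\exp\big(O(n^{1-11\zeta}\log n)\big).$$
Hence whp, for all seeds and all $K$ and $V$ simultaneously,
$$\Phi\ge n\,G_{\lambda/D}(V)-\widetilde O(n^{1-\zeta}).\tag{3}$$

*Averaging.* Fix $\tau$ satisfying (3). Since $1-(1-\kappa)^N\le\min(1,\kappa N)$, we have $\Phi\le|S|+\kappa\sum_{z\notin S}N_z$. Therefore
$$\lambda\Pr_{u\in Y,\;v\in V}[u\cdot v\notin S]\ge G_{\lambda/D}(V)-|S|/n-\widetilde O(n^{-\zeta}).$$
Average this over a uniform $D$-subset $V$ of $W$, noting that $|W|\ge D$.

Given the branching process, $Z_V/D$ has mean $Z_W/|W|$ and variance at most $\sum_{w\in W}Z_w^2/(D|W|)$. The latter has expectation $(L+1)/D$. Since $f$ is 1-Lipschitz on $[0,\infty)$, the average of $G_{\lambda/D}(V)$ is within $\lambda\sqrt{(L+1)/D}=\widetilde O(n^{-\zeta})$ of $G_{\lambda/|W|}(W)$. By Lemmas 6 and 5(a),
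$$G_{\lambda/|W|}(W)\ge\big((1-\delta/4)\varphi(K)\big)\parallel\lambda\ge(1-\delta/2)\varphi(K).$$
Finally, $\varphi(K)\ge\varphi(n^c)=\Omega(1/\log n)$, so the error terms total at most $\delta\varphi(K)/4$. The probability in the statement is thus at least $\delta\varphi(K)/(4\lambda)=\delta^2/16$. $\square$

*Proof of Proposition 4.* Fix $\tau$ satisfying Lemmas 8–12, and then fix $K$, the prior and the lists. All prior states below are reachable. Given $p$, the *class* of a word $w$ is $p\cdot w$, so the words of one length fall into at most $K$ classes. We bound the escape probability for successively smaller sets.

*Step 1: seeds.* The classes in $\Sigma^L$ with at least $(1-\delta/4)m^L/K$ words together contain at least a fraction $\delta/4$ of $\Sigma^L$. Apply Lemma 12 to each of them, with the list of that class. This gives $e_L(p,Y)\ge\eta_1:=\delta^3/64$ for every $p$ and every seed $Y$.

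*Step 2: fresh sets of size $s$.* Let $F$ be such a set. Split the words of $\Sigma^L$ that are clean for $F$ by class. By Lemma 9, the parts of size at least $m^L/(4K)$ together contain at least a quarter of $\Sigma^L$. Let $W$ be one of these parts, with class $q$. Draw $w_1,\dots,w_M$ from $W$ as in Lemma 11, and let $Y$ be the resulting set. Then
$$\mathbb E_{u\in F,\,w\in W}\,e_L(q,\{u\cdot w\})=\mathbb E\Big[\frac1{sM}\sum_{u\in F}\sum_{i=1}^Me_L(q,\{u\cdot w_i\})\Big]\ge\frac{\eta_1}{8}.$$
Indeed, $Y$ is a seed with probability at least $1/2$, and in that case the double sum is at least $|Y|\,e_L(q,Y)\ge sM\eta_1/4$. Hence $e_{2L}(p,F)\ge\eta_2:=\eta_1/32$.

*Step 3: arbitrary sets of size $2s$.* By Lemma 8, some letter maps $s$ states of $F$ injectively onto a fresh set. Hence $e_{2L+1}(p,F)\ge\eta_3:=\eta_2/(2m)$.

*Step 4: fresh sets of size $t$.* From $F\times\Sigma^{L_0}$, repeatedly remove a group of $2s$ pairs $(u,w)$ that have the same class and distinct endpoints $u\cdot w$. When this is no longer possible, the remaining pairs of each class have fewer than $2s$ distinct endpoints. By Lemma 10, the number of clean words all of whose $t$ pairs remain is at most
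$$KB(2s)^t=O(n^{c+10\zeta t})=o(m^{L_0}).$$
By Lemma 9, at least $m^{L_0}/4$ pairs have therefore been removed. Step 3 applies to the endpoints of each group. Hence $e_{L_0+2L+1}(p,F)\ge\eta_4:=\eta_3/(4t)$.

*Step 5: arbitrary sets of size $\max(1,2t-2)$.* By Lemma 8, some letter maps $t$ states of $F$ injectively onto a fresh set, and $t\ge|F|/2$. The proposition follows with $\ell=L_0+2L+2$ and $\eta=\eta_4/(2m)$. $\square$

### B.1 PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 2.* Let $F$ consist of $2\lfloor c\rfloor$ states in the fibre of some $p$ at horizon $H$. Take the fibres at horizon $H+\ell$ as the lists. Then $e_\ell(p,F)=0$. By Proposition 4, some list has more than $(1-\delta)\varphi(K)n$ states. $\square$

*Proof of Theorem 1.* (1) By (F2), the fibres at some horizon $H_0=O(\log n)$ cover all $U$ reachable states. Since $K<U$, we have $\rho_{H_0}\ge2$. Apply Theorem 2 with $c=1$, and note that $\rho_H$ is non-decreasing in $H$.

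(2) A state of $\mathbf W_K$ consists of a block $\Sigma'$ and a word $w\in\Sigma^k$. Put $j=\lceil\log\log n\rceil$ and $V=\Sigma^j\Sigma'w$, so that $|V|=\widetilde O(1)$. A history leading to this state either ends with a word of $V$ or is a suffix of one. The fibre therefore has at most $|Q\cdot V|+\widetilde O(1)$ states.

Let $x_i=G_\infty(\Sigma^i)$. By (1), $x_0=1$ and $x_{i+1}=f(mx_i)$, so $x_i$ decreases to $\nu$. By (1) and concavity,
$$G_\infty(V)=f^{k+1}(x_jm/d)\le\frac{x_j}{\nu}f^{k+1}(\nu m/d)=(1+o(1))\varphi(K).$$
By Lemma 7 and McDiarmid's inequality, $|Q\cdot V|\le nG_\infty(V)+O(n^{4/5})$ except with probability $e^{-\sqrt n}$. A union bound covers the at most $n^2$ choices of $K\le n$ and of a state of $\mathbf W_K$. The error terms are negligible because $\varphi(K)n=\Omega(n/\log n)$. $\square$

## C APPROXIMATE CASCADES

*Proof of Theorem 3.* Let $S_q$ be the set of RDP states whose output the cascade can produce when its prior is in state $q$. Since $\theta$ is injective, $|S_q|\le(1-\delta)\varphi(K)n$. If the cascade is correct on $w$, then $u_0\cdot w\in S_{p_0\cdot w}$.

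We use Proposition 4 twice. Let $(\ell',\eta')$ be its parameters for $c=1/2$ and $\delta/2$, and let $(\ell'',\eta'')$ be its parameters for $c=1$ and $\delta$.

Fix a state $u$ and a reachable prior state $p$, and split $\Sigma^{\ell'}$ into classes by $p\cdot w$. In each class pick a most frequent value of $u\cdot w$, and let $S$ be the set of these values. By (F1), whp
$$|S|\le K\le(1-\delta/2)\nu n=(1-\delta/2)\varphi(1)n.$$
Apply Proposition 4 to the one-state prior, the list $S$ and the set $\{u\}$. It shows that at least $\eta'm^{\ell'}$ words lead from $u$ to a state outside $S$.

Within each class, repeatedly pair two unpaired words that lead from $u$ to different states. The words left over in a class share one endpoint, so they are no more numerous than the words of that class with the chosen most frequent endpoint. Hence at least $\eta'm^{\ell'}$ words are paired.

Each pair gives two distinct states under one prior state. Apply Proposition 4 to these two states, now with the prior of the cascade and the lists $S_q$. We obtain
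$$e_{\ell'+\ell''}(p,\{u\})\ge\eta'\eta''\qquad\text{for all }u\text{ and all reachable }p.$$

Cut a uniform history into blocks of length $\ell'+\ell''=O(\log n)$. Conditionally on the earlier blocks, the cascade is incorrect at the end of each complete block with probability at least $\eta=\eta'\eta''$. The theorem follows. $\square$

## D EXAMPLES

**Example 1.** Whp there is a prior with $O(n^2)$ states whose remainder has exactly two states. The construction tracks a pair of candidate states, as in Shen and Xu (2026, Theorem 3.2).

Whp there are letters $\sigma,\sigma'$ with $u_0\cdot\sigma\ne u_0\cdot\sigma'$. The states of the prior are a start symbol and the subsets of $Q$ of size 1 or 2. From the start symbol, both $\sigma$ and $\sigma'$ lead to $\{u_0\cdot\sigma,\,u_0\cdot\sigma'\}$, and any other letter $\sigma''$ leads to $\{u_0\cdot\sigma''\}$. From a set, each letter leads to the image of that set.

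The fibre of a set is contained in that set, and the fibre of $\{u_0\cdot\sigma,\,u_0\cdot\sigma'\}$ has two elements. Hence $\rho_\infty=2$. So the alternative between one state and $\Omega(n/\log n)$ states, which Theorem 2 gives for every $c<2$, fails at $c=2$. ∎
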